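# How much does a market learn when experts choose when to predict?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a market that learns about a Gaussian outcome only from $n$ experts. Each expert collects Gaussian signals with independent noise for $T$ periods. He may publish one prediction, when he likes, and is paid by the logarithmic market scoring rule. The market is Bayesian and also learns from silence. We assume that $n\ge(\log T)^6$, that each expert is active with a fixed probability in $(0,1)$, and that one period of pooled signals is about as precise as the prior.

We prove three results as $T\to\infty$. (1) In every equilibrium, at all but a vanishing fraction of times on the logarithmic scale, the market's belief is asymptotically Gaussian, with a fraction $(2+o(1))\log\log T/\log T$ of the pooled precision. (2) No protocol with one message per expert improves on this at all time scales. By varying the liquidity, every positive continuous accuracy profile on the efficient frontier can be implemented in all equilibria. (3) The squared error of the closing price is $(\log T)^{1+o(1)}/T$ in probability. The equilibrium results cover all $1/n$-equilibria, which we show to exist.

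## 1 Introduction

Consider a quantity that will be announced on a known date, and many analysts who study it independently. Each will go on record once. An analyst who waits has better evidence, but by then others have spoken and the public is harder to surprise. The public knows only what the analysts have said and who is still silent. How accurate is it?

Azar, Ban and Mansour (2016) solved the timing problem of one expert who faces a given market. They modeled the market as a Gaussian random walk, run backwards from the outcome. Their expert waits for an unusually large disagreement with the market, and this multiplies the variable part of his reward by about $2\log\log T$. They asked when the expert actually speaks, and what happens when all experts are strategic. We study these questions when the market itself is the product of the experts' decisions.

### 1.1 A Market Made of Experts

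Our market has no outside source of news. A prediction reveals the speaker's evidence. Silence reveals that an expert has not yet seen a reason to speak. What silence means depends on the strategies, so the market's belief need not be Gaussian, and its accuracy may be random. We impose no symmetry, threshold or Markov restriction on strategies.

### 1.2 Scoring and Liquidity

A prediction earns the increase it causes in the log-density of the realized outcome, multiplied by the current *liquidity*. Constant liquidity gives the Logarithmic Market Scoring Rule (LMSR) of Hanson (2003). We also allow liquidity $\beta(\log t/\log T)$ in period $t$, where $\beta$ is positive and continuous on $[0,1]$ and has integral 1.

### 1.3 The Public's Dilemma

Call the ratio of the market's precision to the precision of the pooled signals its *efficiency*. A public that cared about a single date would have everyone speak on that date. A public that needs a good estimate throughout must spread the experts over about $\log T$ time scales, since a prediction made at $t$ is nearly worthless at $1000t$. A fixed schedule therefore has efficiency $O(1/\log T)$ at a typical scale.

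Selfish experts might do much worse. They could all rush, all wait, or use the public history to threaten one another.

### 1.4 Summary of Results

Under the assumptions in the abstract, selfish experts do better than any fixed schedule.

* **Accuracy (Theorem 5.1).** In every equilibrium, at almost all time scales, the market's belief is asymptotically Gaussian with efficiency
$$(2+o(1))\,\beta\Big(\frac{\log t}{\log T}\Big)\frac{\log\log T}{\log T}.$$
* **Optimality (Theorem 3.1).** No protocol with one message per expert attains such a profile with $\int\beta>1$, even with obedient experts and messages of unlimited length. The designer thus obtains any positive continuous efficient profile by making liquidity proportional to it.
* **The random walk (Theorem 5.1).** Around a typical time, with the market's variance as the clock, the price has the limiting finite-dimensional distributions of a Brownian motion run backwards from the outcome. In this sense the market assumed by Azar et al. arises in equilibrium.
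* **Timing (Theorem 5.1).** A typical active expert speaks at time $T^a$, where $a$ has limiting density $\beta$. At that moment he disagrees with the price by about $\sqrt{2\log\log T}$ of his own standard errors.
* **The closing price (Theorem 6.1).** The final squared error is $(\log T)^{1+o(1)}/T$ in probability. Had everyone waited to the end, it would be of order $1/T$.

The experts together earn $(\frac12+o(1))\log T$, with no iterated logarithm. The factor $2\log\log T$, which a lone expert keeps as profit, goes to the public as accuracy.

The proof does not construct the equilibria. One half of the Law of the Iterated Logarithm bounds the market's Fisher information from above, under any protocol. The other half supplies a deviation that bounds its truncated variance from above, in any equilibrium. The two bounds meet at equality in the Cramér–Rao inequality, which forces the belief to be Gaussian.

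### 1.5 Related Work

Ban, Azar and Mansour (2017) allow the single expert to revise his prediction, still against a given random walk. Ban (2018) proposes a one-prediction rule as a way to obtain truthfulness, and counts the resulting strategic timing as a drawback. Chen et al. (2010) and Chen and Waggoner (2016) relate rushing and delay to the structure of fixed private information. Ostrovsky (2012) proves aggregation when traders with fixed information trade repeatedly. Schoenebeck, Yu and Yu (2021) design markets that elicit timely reports from agents who each acquire one costly signal.

Endogenous timing is studied by Chamley and Gale (1994) and Gul and Lundholm (1995). Rates of social learning in other models are found by Vives (1993) and Liu (2026), among others. We know of no earlier determination of the accuracy of a scoring-rule market whose experts keep learning and time a single report.

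Several tools are borrowed. Bounding all equilibria by summing deviations follows Roughgarden (2009). Random absence, which makes individual players negligible, is used by Swinkels (2001) and Feldman et al. (2016). Fisher information bounds for interactive protocols appear in Barnes, Han and Özgür (2019), and the information carried between transmissions appears in Fellouris (2012). Lemma 2.3 and the geometric grid in our deviation adapt the bounds of Azar et al.

### 1.6 Paper Organization

Section 2 gives the model. Section 3 bounds what any protocol can achieve, and Section 4 bounds what experts can earn. Section 5 combines the two. Section 6 treats the closing price, and Section 7 concludes.

## 2 Model

Fix $p\in(0,1)$ and a continuous $\beta:[0,1]\to(0,\infty)$ with $\int_0^1\beta=1$. Time runs forward, $t=1,\dots,T$. Put
$$L=\log T,\qquad N=pn,\qquad b_t=\beta(\log t/L),\qquad B=(1-p)^{-1/2}.$$
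We assume $n\ge L^6$ throughout. Limits are as $T\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $n$ and in the strategies. They may depend on $p$, $\beta$ and other parameters declared fixed.

### 2.1 Expert information

The outcome is $X\sim N(0,1)$. The *private data* of expert $i$ are a bit that makes him *active* with probability $p$, a random seed, and a random walk $S^i$ with $S_0^i=0$ and $N(0,1)$ steps. All of these, and $X$, are independent.

In period $t$ he observes $X+\sqrt N(S^i_t-S^i_{t-1})$. His sample mean is
$$y^i_t=X+\sqrt N\,S^i_t/t ,$$
with standard error $\sqrt{N/t}$. Pooling the active experts' signals would give posterior precision about $1+t$.

In each period the experts take turns in the order $1,\dots,n$. In a *protocol*, each active expert may send at most one public message, at one of his turns. Its time and content may depend on his signals so far, his seed and the public history. Inactive experts always remain silent. Let $\tau_i$ be the period in which $i$ speaks, or $\infty$ if he does not.

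### 2.2 Market prediction and expert goal

The *market density* is the posterior of $X$ given the public history. Let $H_t$ and $f_t$ be the history and the density at the end of period $t$. The *price* is the median of the market density, and $x_t$ is the median of $f_t$.

In the *scoring game*, the message is the expert's sample mean. For a given strategy profile the market density is
$$f(x)\propto\varphi(x)\prod_i\ell_i(x),\tag{1}$$
where $\varphi$ is the standard normal density. If $i$ announced $y$ in period $t$, then $\ell_i(x)=e^{-t(x-y)^2/2N}$, because the sample mean is sufficient. If $i$ has not spoken, then $\ell_i(x)\in[1-p,1]$ is his probability of staying silent along this history when $X=x$.

An announcement in period $t$ that moves the density from $f_-$ to $f_+$ earns $b_t\log(f_+(X)/f_-(X))$. A true announcement makes $f_+$ the expert's own posterior. Truth is therefore optimal, and its expected reward is
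$$r_{i,t}=b_t\,D_{KL}(f_+\|f_-).$$

A profile is an *$\epsilon$-equilibrium* if no active expert can raise his expected reward by more than $\epsilon$, with the other strategies and the rule (1) held fixed. We use *equilibrium* to mean $1/n$-equilibrium, which includes every exact one. For comparison, the average reward will be of order $L/n$.

**Proposition 2.1.** *For all $n$, $T\ge2$ and $\epsilon>0$, the scoring game has an $\epsilon$-equilibrium.*

The proof is in Appendix B.

### 2.3 Preliminaries

Let $\mathcal G_t$ be generated by $X$ and $H_t$, and put $\xi^i_t=\mathbb E[S^i_T\mid\mathcal G_t]$.

**Lemma 2.1.** *In every protocol:*

1. *Given $X$ and the public history at any turn, the experts' private data are independent. The conditional law of $i$'s data changes only at his own turns, up to period $\tau_i$.*
2. *We have $\xi^i_t=\mathbb E[S^i_{\min(t,\tau_i)}\mid\mathcal G_t]$. The density $f_t$ is positive and smooth, and*
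$$\Lambda_t:=(\log f_t)'(X)=-X+N^{-1/2}\sum_i\xi^i_t .$$
3. *If $\tau_i>t$, then $|\xi^i_t|\le B\sqrt t$. In the scoring game, a silent expert has $|(\log\ell_i)'|\le B\sqrt{t/N}$ throughout period $t$.*

*Proof.* A move is a function of $X$, the public history and the mover's data. Conditioning on it changes only the mover's factor in a product law, so part 1 follows by induction. The noise of $i$ after period $\min(t,\tau_i)$ has not been used, which gives the formula for $\xi^i_t$.

The likelihood ratio of the signals under $X=x$ to those under $X=0$ is $\exp\sum_i t(xy^i_t-x^2/2)/N$. The likelihood ratio of $H_t$ is its conditional expectation under $X=0$. Differentiating this Laplace transform gives the rest of part 2.

The data of a silent expert are conditioned on an event of probability at least $1-p$, so Cauchy–Schwarz gives $|\xi^i_t|\le B\sqrt t$. The same differentiation identifies $(\log\ell_i)'(x)$ with $N^{-1/2}$ times the conditional mean of his walk when $X=x$. $\square$

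For a density $f$, define its Fisher information and its truncated variance by
$$J(f)=\int \frac{f'^2}{f},\qquad V_R(f)=\inf_c\int\min\{(x-c)^2,R^2\}f(x)\,dx .$$
Write $d_{TV}\in[0,1]$ for total variation distance. The next two lemmas are proved in Appendix A. The first is a stable form of the Cramér–Rao inequality.

**Lemma 2.2.** *For a smooth positive density $f$, and any $A\ge5$, $v>0$ and $c$,*
$$vJ(f)+\int\min\Big\{\frac{(x-c)^2}{v},A^2\Big\}f(x)\,dx\ \ge\ 2-\frac{40}{A^2}+4\,d_{TV}\big(f,N(c,v)\big)^2 .$$

**Lemma 2.3.** *Let $S$ be a random walk with $N(0,1)$ steps, and let $Q=\max_{s\le t\le T}(S_t-S_{s-1})^2/t$. As $T/s\to\infty$, there is $\lambda=(2+o(1))\log\log(T/s)$ with $\mathbb E(Q-\lambda)_+=O(1)$.*

## 3 Bounds on Every Protocol

To reach the closing price we will restart the analysis at late times, so we allow a general starting point. For Theorems 3.1 and 5.1, only $s=1$ is needed.

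**Definition 1.** Fix $\eta\in(0,1/3)$. A *window* is a period $s$ together with an event $G$, determined by $H_{s-1}$, such that
$$u:=\sum_{t=s}^T\frac{b_t}{t}\ge L^\eta,\qquad\text{and}\qquad M:=N-\#\{i:\tau_i<s\}\ge \frac NL\ \text{ on }G .$$
Its *typical time* $\hat t$ is drawn independently of the game, and its *target variance* is $v_t$, where
$$\Pr[\hat t=t]=\frac{b_t}{ut},\qquad v_t=\frac{uN}{2Mb_t\,t\log u}\qquad(s\le t\le T).$$
The *full window* has $s=1$ and $\Pr[G]=1$.

In the full window $M=N$ and $u=(1+o(1))L$. Then $\log\hat t/L$ has limiting density $\beta$, and
$$v_t=(1+o(1))\frac{\log T}{2b_t\,t\log\log T}.$$
In any window, $u$ is within constant factors of $\log(T/s)$. All estimates below are uniform over windows.

**Theorem 3.1.** *Take the full window and fix $A\ge5$. For every protocol and all estimators $\hat x_t$ based on $H_t$,*
$$\mathbb E\min\Big\{\frac{(X-\hat x_{\hat t})^2}{v_{\hat t}},\,A^2\Big\}\ge1-\frac{40}{A^2}-o(1).$$

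Since $A$ is arbitrary, no protocol has an error that is asymptotically $N(0,cv_{\hat t})$ with a constant $c<1$. This is the optimality claimed in Section 1.4.

The main difficulty is that almost all experts are silent at any given scale, and their silence might be very informative. The next lemma charges the information in silence to earlier speech. We write $S_\tau^i$ for $S^i_{\tau_i}$.

**Lemma 3.1.** *In any protocol, let $1\le s\le t\le T$, and let $W\in[0,w]$ be determined by $H_{s-1}$. Then*
$$\mathbb E[WJ(f_t)]\le O(w\sqrt{st})+\frac1N\sum_i\mathbb E\Big[W\big((S^i_\tau)^2+B\sqrt t\,|S^i_\tau|\big)\mathbf 1_{s\le\tau_i\le t}\Big].$$

*Proof.* We have $J(f_t)=\mathbb E[\Lambda_t^2\mid H_t]$. The martingales $\xi^i$ move at different turns, so they are orthogonal, and $\xi^i$ stops at $\tau_i$. Hence $\mathbb E\Lambda_{s-1}^2\le s/p$ and
$$\mathbb E[\Lambda_t^2\mid\mathcal G_{s-1}]\le\Lambda_{s-1}^2+\frac1N\sum_i\mathbb E\big[(\xi^i_t)^2\mathbf 1_{\tau_i\ge s}\mid\mathcal G_{s-1}\big].$$
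On $\{s\le\tau_i\le t\}$, Jensen's inequality lets us replace $(\xi_t^i)^2$ by $(S^i_\tau)^2$. On $\{\tau_i>t\}$ we have $(\xi^i_t)^2\le B\sqrt t\,|\xi^i_t|$.

Now condition on $X$ and the history just before $i$'s turn in period $t$, and suppose $\tau_i\ge t$. Write $\mathbb E'$ for this conditional expectation. The martingale property gives
$$\xi^i_{t-1}=\mathbb E'[\xi^i_t\mathbf 1_{\tau_i>t}]+\mathbb E'[S^i_t\mathbf 1_{\tau_i=t}].$$
There is only one way to be silent, so $\xi^i_t$ takes a single value on $\{\tau_i>t\}$. Therefore
$$\mathbb E'[|\xi^i_t|\mathbf 1_{\tau_i>t}]\le|\xi^i_{t-1}|+\mathbb E'[|S^i_t|\mathbf 1_{\tau_i=t}].$$
Iterating,
$$\mathbb E[W|\xi^i_t|\mathbf 1_{\tau_i>t}]\le w\,\mathbb E|\xi^i_{s-1}|+\mathbb E[W|S^i_\tau|\mathbf 1_{s\le\tau_i\le t}].$$
Since $\mathbb E|\xi^i_{s-1}|\le\sqrt s$, the lemma follows. $\square$

Given a window, and a random variable $Z_i$ for each expert, write
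$$\langle Z_i\rangle=\mathbb E\Big[\frac{\mathbf 1_G}{M}\sum_iZ_i\Big].$$
For $Z_i\ge0$ this is at most $(L/p)\max_i\mathbb EZ_i$.

Let $e_i$ indicate that $i$ is active and $\tau_i\ge s$. Then $\sum_ie_i-M$ is the number of active experts minus $N$. Consequently
$$\mathbb E\Big|\sum_ie_i-M\Big|=O(\sqrt n),\qquad\langle e_i\rangle=\Pr[G]+o(1).\tag{2}$$

Put $t_*=\lceil sL^4\rceil$. Let $U_i=|S^i_\tau|/\sqrt{\max(\tau_i,t_*)}$ if $s\le\tau_i\le T$, and $U_i=0$ otherwise. With $Q_i$ as in Lemma 2.3,
$$U_i^2\le(1+1/L)\,e_iQ_i+(1+L)(S^i_{s-1})^2/t_* .$$
Here $Q_i$ is independent of $(e_i,G,M)$, and the last term contributes $O(L^{-2})$ to $\langle\cdot\rangle$. So for some $\lambda=(2+o(1))\log u$,
$$\langle(U_i^2-\lambda)_+\rangle=O(1).\tag{3}$$
By (2) and Cauchy–Schwarz, it follows that $\langle U_i^2\rangle=O(\log u)$ and $\langle U_i\rangle=O(\sqrt{\log u})$.

For an interval of periods $I\subseteq[s,T]$, let $I^\circ=\{t\in I:t\ge L^5\min I\}$. Note that $\Pr[\hat t\in I\setminus I^\circ]=O(\log L/u)=o(1)$.

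**Proposition 3.1.** *For every protocol, window and interval $I$,*
$$\mathbb E\big[\mathbf 1_G\,\mathbf 1_{\hat t\in I^\circ}\,v_{\hat t}J(f_{\hat t})\big]\le\frac{\langle U_i^2\mathbf 1_{\tau_i\in I}\rangle}{2\log u}+o(1)\le\langle\mathbf 1_{\tau_i\in I}\rangle+o(1).$$

*Proof.* Let $W=\mathbf 1_GN/M\le L$. The left side equals
$$\frac1{2\log u}\sum_{t\in I^\circ}t^{-2}\,\mathbb E[WJ(f_t)].$$
Apply Lemma 3.1. Every $t\in I^\circ$ is at least $t_*$, and the terms contribute to the sum as follows.

* The term $O(L\sqrt{st})$ contributes $O(L\sqrt{s/t_*})=o(1)$.
* The terms $B\sqrt t\,|S^i_\tau|$ contribute $O(\langle U_i\rangle)=O(\sqrt{\log u})$.
* The terms $(S^i_\tau)^2$ with $\tau_i\in I$ contribute at most $(1+o(1))\langle U_i^2\mathbf 1_{\tau_i\in I}\rangle$.
* Those with $\tau_i<\min I$ contribute $O(\langle U_i^2\rangle/L)=o(1)$, because $\max(\tau_i,t_*)\le2L^4\min I$.

This proves the first inequality. The second follows from (3). $\square$

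*Proof of Theorem 3.1.* Take $I=[1,T]$. Proposition 3.1 gives $\mathbb E[\mathbf 1_{\hat t\in I^\circ}v_{\hat t}J(f_{\hat t})]\le1+o(1)$. Apply Lemma 2.2 with $c=\hat x_{\hat t}$ on the event $\hat t\in I^\circ$, which has probability $1-o(1)$. $\square$

## 4 The Experts' Optimization Problem

From here through Section 6, fix an equilibrium. Let $\Pi$ be the expectation of $\mathbf 1_G$ times the total reward paid in periods $s,\dots,T$. We bound $\Pi$ from above by the information that remains to be revealed, and from below by a deviation.

We use two observations. First, every turn, silent or not, increases $\log f(X)$ in conditional expectation given the resulting history. So the expected rewards in a stretch of turns, before multiplying by liquidity, are at most the expected increase of $\log f(X)$ over that stretch. Over the whole game this increase is the mutual information of $X$ and $H_T$, and
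$$\sum_t\mathbb E\,D_{KL}(f_t\|f_{t-1})\le\tfrac12\log(1+T/p)=O(L).\tag{4}$$

Second, until he speaks, an active expert generates the same history as an inactive one. The quantity $r_{i,t}$ is also defined when $i$ is inactive. The payoff of any strategy is therefore the expectation, given that $i$ is inactive, of $r_{i,t}$ at the first $t$ at which the strategy would tell him to speak. This lets us evaluate all deviations along the equilibrium history.

### 4.1 A rough bound at every time

**Lemma 4.1.** *For each $i$ and $t$ there is a point $c_{i,t}$, determined by the history before $i$'s turn in period $t$, with the following property. Let $f_-$ be the density before that turn, and let $d_{i,t}(x)=\min\{1,t(x-c_{i,t})^2/N\}$. Then for every $t$,*
$$\sum_i\mathbb E\Big[\mathbf 1_{i\text{ inactive}}\Big(d_{i,t}(X)+\int d_{i,t}\,f_-\Big)\Big]=O(L).\tag{5}$$
*Moreover, for every $t$ and $0<z\le N$,*
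$$\Pr[t(X-x_t)^2>z]=O(L/z).\tag{6}$$

*Proof.* Each expert could wait and speak in period $t$. Summing the equilibrium conditions and using (4) gives $\sum_i\mathbb E[\mathbf 1_{i\text{ inactive}}\,r_{i,t}]=O(L)$.

Condition on $i$ being inactive and on the history before his turn. Then $X$ has density $h\propto f_-/\ell_i$, and $f_-\le h/(1-p)$. Let $c_{i,t}$ be the median of $h$. The average of $f_+$ is $h$, so the expectation of $D_{KL}(f_+\|f_-)$ is at least the mutual information $\mathcal I$ of $X$ and $y^i_t$.

Let $X'$ be an independent copy of $X$. KL divergence dominates squared Hellinger distance. The Hellinger triangle inequality, applied through the marginal law of $y^i_t$, gives
$$\mathcal I\ge\tfrac12\,\mathbb E\big[1-e^{-t(X-X')^2/8N}\big]\ge\tfrac1{20}\,\mathbb E\min\{1,t(X-X')^2/N\}\ge\tfrac1{40}\int d_{i,t}\,h .$$
The last step uses $\Pr[|X-c|>a]\le2\Pr[|X-X'|>a]$ for a median $c$. This proves (5).

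Let $Y=\inf_c\int\min\{1,t(x-c)^2/N\}f_t$. When $i$ is inactive, the same comparison of densities gives
$$Y\le(1-p)^{-1}\,\mathbb E[d_{i,t}(X)\mid H_t,\ i\text{ inactive}].$$
So $Y$ times the number of inactive experts has expectation $O(L)$. That number is below $(1-p)n/2$ with probability $O(1/n)$, and hence $\mathbb EY=O(L/N)$. By the median inequality again, taking $c=x_t$ in the definition of $Y$ loses at most a factor 8. Markov's inequality now gives (6). $\square$

### 4.2 The total reward

**Lemma 4.2.** *In every window, $\Pi\le\frac u2(\Pr[G]+o(1))$.*

*Proof.* Let $t\ge\max(1,s-1)$. Given all signals up to $t$, all seeds and all activity bits, $X$ is Gaussian with precision $1+t/p$. Since the logarithmic score is proper,
$$\mathbb E[\mathbf 1_G\log f_t(X)]\le\tfrac12\Pr[G]\log t+O(1).$$

For a lower bound, compare $f_t$ with the equal mixture of $\varphi$ and the uniform density on $x_t\pm L/\sqrt t$. By (6), $X$ misses this interval with probability $O(1/L)$. The log-density of the mixture is at least $\frac12\log t-\log(4L)$ on the interval, and at least $-X^2/2-2$ everywhere. So
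$$\mathbb E[\mathbf 1_G\log f_t(X)]\ge\tfrac12\Pr[G]\log t-O(\log L).$$

Also $\mathbb E|\log f_0(X)|=O(1)$. Thus the expected rewards on $G$ in periods $t',\dots,t''$, before multiplying by liquidity, are at most $\frac12\Pr[G]\log(t''/t')+O(\log L)$.

Split $[s,T]$ into $O(\log L)$ intervals with $\log(t''/t')\le L/\log L$. On each of them $b_t$ is constant up to a factor $1+o(1)$. Summing proves the lemma, since $(\log L)^2=o(u)$. $\square$

### 4.3 Waiting for a disagreement

We first bound the reward for a large disagreement, without assuming that the market density is Gaussian.

**Lemma 4.3.** *At $i$'s turn in period $t$, take any $c$, and put $\Delta=\sqrt{t/N}\,|y^i_t-c|$ and $C=\{x:|x-c|\le\sqrt{N/t}\}$. If $0<z\le\sqrt{t/N}\,(\Delta-1-B)$, then for every $R>0$,*
$$D_{KL}(f_+\|f_-)\ge\frac{z^2}2e^{-zR}\big(V_R(f_-)-R^2f_-(\mathbb R\setminus C)\big).$$

*Proof.* Let $\psi=\log(f_+/f_-)$. Then $\psi'(x)=t(y^i_t-x)/N-(\log\ell_i)'(x)$, where $\ell_i$ is his silence factor. By Lemma 2.1, on $C$ this derivative has constant sign and magnitude at least $z$. If $x_0$ minimizes $|\psi|$ on $C$, then $|\psi(x)|\ge z|x-x_0|$ on $C$.

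We have $D_{KL}(f_+\|f_-)=\int\Phi(\psi)f_-$, where $\Phi(w)=we^w-e^w+1=\int_0^wae^a\,da\ge0$. If $|w|\ge a\ge0$, then $\Phi(w)\ge e^{-a}a^2/2$. Use this on $C$ with $a=z\min\{|x-x_0|,R\}$. $\square$

Fix $A\ge5$, and define the normalized truncated variance
$$D_t=V_{A\sqrt{v_t}}(f_t)/v_t\in[0,A^2].$$

**Proposition 4.1.** *In every window, $\Pi\ge\frac u2\big(\mathbb E[\mathbf 1_GD_{\hat t}]-o(1)\big)$.*

In the proof, an expert tests fresh blocks of his signals at widely spaced times. The thresholds make him stop at a typical time, essentially independently of the market, with a disagreement of about $\sqrt{2\log u}$ standard errors.

*Proof.* **The deviation.** Let $K=\lfloor u/(\log L)^2\rfloor$, so that $\log K=(1+o(1))\log u$ and $K=o(L)$. The expert draws $\zeta$ uniformly from $(0,1)$. For $k=1,\dots,K$, let $t_k$ be the $\frac{k+\zeta}{K+1}$-quantile of $\hat t$, and put $t_0=s-1$. For large $T$ we have $t_k\ge L^4(t_{k-1}+1)$. If $k$ is uniform, the law of $t_k$ is within $1/(K+1)$ of that of $\hat t$ in total variation.

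Define $\theta_k\ge0$ by $\Pr[|N(0,1)|\ge\theta_k]=1/(K-k+1)$, and put
$$Z_k=\frac{S^i_{t_k}-S^i_{t_{k-1}}}{\sqrt{t_k-t_{k-1}}},\qquad \tilde Z_k=Z_k+\sqrt{\frac{t_k-t_{k-1}}N}\,(X-c_{i,t_k}).$$
The expert can compute $\tilde Z_k$ from his signals and the history. If $G$ occurs and he has not spoken before $s$, he speaks at the first $t_k$ with $|\tilde Z_k|\ge\theta_k$. Before $s$, and off $G$, he follows his equilibrium strategy.

Let $r_i$ be the value of $r_{i,t}$ at this first $t_k$. Let $e_i'$ equal $p/(1-p)$ if $i$ is inactive and his strategy would not have spoken before $s$, and let $e'_i=0$ otherwise. Summing the equilibrium conditions gives
$$\Pi+1\ge\mathbb E\Big[\mathbf 1_G\sum_ie_i'r_i\Big]=\langle e'_iMr_i\rangle.\tag{7}$$

Given $\mathcal G_{s-1}$, the variables $e'_i-e_i$ are bounded and, by Lemma 2.1, independent. They have mean zero because activity is a priori independent of the other data. With (2), this yields
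$$\langle e'_iY\rangle=\mathbb E[\mathbf 1_GY]+o(1)\tag{8}$$
for every uniformly bounded $Y$ that does not depend on $i$.

Regard $\langle e'_i\,\cdot\,\rangle$ as a measure, of mass at most $1+o(1)$. Under it, $\zeta$ and the noise of $i$ from period $s$ on keep their laws, and are independent of $X$ and the whole public history. In particular, the first index $\kappa$ with $|Z_\kappa|\ge\theta_\kappa$ is uniform on $\{1,\dots,K\}$, independently of $\zeta$ and the history.

**Exceptional events.** Each of the following has measure $o(1)$.

1. For some $k$, either $\sqrt{t_k/N}\,|X-c_{i,t_k}|>1/L$, or $f_-$ gives mass more than $1/L$ to the complement of $c_{i,t_k}\pm\sqrt{N/t_k}$. By (5), the measure is $(L/N)\cdot O(KL^3)=O(L^5/N)$.
2. For some $k$, $|Z_k|$ is within $1/L$ of $\theta_k$. The measure is $O(K/L)$.
3. Either $|S^i_{s-1}|>\sqrt{t_1}$, or $|S^i_{t_{k-1}}-S^i_{s-1}|>\sqrt{t_k}$ for some $k$. By Chebyshev's inequality, the measure is $O(L^{-3})$.
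4. $\kappa>K-K/\log K$.

**The reward.** Outside these events the expert speaks at $t=t_\kappa$. The Gaussian tail estimate gives $\theta_\kappa^2\ge(2-o(1))\log u$. With $c=c_{i,t}$, his disagreement is
$$\Delta\ge\theta_\kappa\sqrt{1-L^{-4}}-3\ge(1-o(1))\sqrt{2\log u}.$$
Apply Lemma 4.3 with $z^2=(2-o(1))\,t\log u/N$ and $R=A\sqrt{v_t}$. Then $z^2R^2=O(u/M)=o(1)$, and $b_tt\log u/N=u/(2Mv_t)$. We obtain
$$Mr_i\ge\frac u2\big(D^-_t-o(1)\big),$$
where $D^-_t$ is the minimum of $V_{A\sqrt{v_t}}(f)/v_t$ over all market densities $f$ during period $t$.

Rewards $r_i$ are nonnegative, and $D_t^-$ is bounded and determined by the public history. Averaging over $t_\kappa$ and using (7) and (8) gives
$$\Pi\ge\frac u2\big(\mathbb E[\mathbf 1_GD^-_{\hat t}]-o(1)\big).$$

**Removing the minimum.** Let $\omega_t$ be the maximum of $d_{TV}(f,f_{t-1})$ during period $t$, so that $D_t-D^-_t\le2A^2\omega_t$. This distance is a submartingale over the turns. By the inequalities of Doob and Pinsker,
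$$\mathbb E\omega_t^2\le2\,\mathbb E\,D_{KL}(f_t\|f_{t-1}).$$
We have $\Pr[\hat t<t_*]=o(1)$, and $\Pr[\hat t=t]=O(L^{-4})$ for $t\ge t_*$. Thus (4) gives $\mathbb E\omega_{\hat t}^2=o(1)$. $\square$

## 5 The Equilibrium Market is a Random Walk

Let $\delta_t=\inf_cd_{TV}(f_t,N(c,v_t))$.

**Proposition 5.1.** *In every equilibrium and window, $\mathbb E[\mathbf 1_G\delta_{\hat t}]=o(1)$. Moreover, for every interval $I\subseteq[s,T]$,*
$$\langle\mathbf 1_{\tau_i\in I}\rangle\ge\Pr[G]\Pr[\hat t\in I]-o(1),\qquad\text{and}\qquad\frac{\langle U_i^2\rangle}{2\log u}\ge\Pr[G]-o(1).\tag{9}$$

*Proof.* Lemma 4.2 and Proposition 4.1 give
$$\mathbb E[\mathbf 1_GD_{\hat t}]\le\Pr[G]+o(1).$$
Proposition 3.1 with $I=[s,T]$, together with (2), gives
$$\mathbb E[\mathbf 1_G\mathbf 1_{\hat t\in I^\circ}v_{\hat t}J(f_{\hat t})]\le\Pr[G]+o(1).$$
On the other hand, Lemma 2.2 says that
$$v_tJ(f_t)+D_t\ge2-40/A^2+4\delta_t^2 .\tag{10}$$
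Hence $\mathbb E[\mathbf 1_G\delta_{\hat t}^2]\le10/A^2+o(1)$. As $A$ is arbitrary, the first claim follows.

Since $D_t\le1+A^2\delta_t$, inequality (10) also gives $v_tJ(f_t)\ge1-40/A^2-A^2\delta_t$. Thus $\mathbb E[\mathbf 1_G(1-v_{\hat t}J(f_{\hat t}))_+]=o(1)$. Substituting this into Proposition 3.1 proves (9). $\square$

We can now prove the main result.

**Theorem 5.1.** *Fix $p\in(0,1)$ and $\beta$, let $n\ge(\log T)^6$, and let $\hat t$ and $v_t$ be those of the full window. The following hold along every sequence of equilibria as $T\to\infty$.*

1. *The market is Gaussian at a typical time:*
$$\mathbb E\,d_{TV}\big(f_{\hat t},N(x_{\hat t},v_{\hat t})\big)\to0,\qquad\text{where}\quad v_t=(1+o(1))\frac{\log T}{2b_t\,t\log\log T}.$$
2. *For fixed $0<a_1<\dots<a_k$, and a standard Brownian motion $\mathcal W$,*
$$\Big(\frac{x_{\lfloor a_j\hat t\rfloor}-X}{\sqrt{v_{\hat t}}}\Big)_{j\le k}\ \Rightarrow\ \big(\mathcal W(1/a_j)\big)_{j\le k}.$$
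3. *Choose an expert uniformly and condition on his being active. He speaks with probability tending to 1, and $\log\tau_i/\log T$ converges in law to the distribution with density $\beta$. If he announces $y$ when the price is $x$, then*
$$\frac{\tau_i\,(y-x)^2}{2N\log\log T}\to1\quad\text{in probability}.$$
4. *His expected reward is $(1+o(1))\log T/(2N)$.*

*Proof.* **Part 1.** A density within a small distance $\delta$ of $N(c,v)$ has its median within $O(\delta\sqrt v)$ of $c$. The claim follows from Proposition 5.1.

**Part 2.** Put $t_j=\lfloor a_j\hat t\rfloor$. It lies in $[1,T]$ with probability $1-o(1)$, and there its law is at most a constant times that of $\hat t$. So part 1 holds at $t_j$. Also $v_{t_j}/v_{\hat t}\to1/a_j$ in probability. Writing $E_j=(x_{t_j}-X)/\sqrt{v_{\hat t}}$, we get, for every real $w$,
$$\mathbb E[e^{\mathrm iwE_j}\mid H_{t_j},\hat t]\to e^{-w^2/2a_j}\quad\text{in }L^1 .$$
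The difference $E_j-E_{j+1}$ is known at time $t_{j+1}$. Conditioning first on that time, and comparing the limits for $j$ and $j+1$, gives
$$\mathbb E[e^{\mathrm iw(E_j-E_{j+1})}\mid H_{t_j},\hat t]\to e^{-w^2(1/a_j-1/a_{j+1})/2}\quad\text{in }L^1 .$$
By successive conditioning, these differences and $E_k$ converge jointly to independent normals with the required variances.

**Part 3.** In the full window, $\langle\cdot\rangle$ applied to a quantity that vanishes for inactive experts is its expectation for the chosen expert. Applying (9) to $[1,T^a]$ and to $(T^a,T]$ gives the law of $\tau_i$. Together, (3) and (9) imply that $U_i^2/(2\log L)\to1$ in $L^1$. With probability $1-o(1)$ we have $t_*\le\tau_i\le T$, and then $U_i=\sqrt{\tau_i/N}\,|y-X|$.

It remains to replace $X$ by the price. Let $C_j$ be the interval $x_{2^j}\pm\sqrt{N/2^j}$. By (6), $\Pr[X\notin C_j]=O(L/N)$. After period $2^j$, the market's probability of the complement of $C_j$ is a martingale. It therefore reaches $1/2$ with probability $O(L/N)$.

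Take a union bound over the $O(L)$ values of $j$. With probability $1-o(1)$, for every $j$, both $X$ and the price lie in $C_j$ at all turns in periods $2^j<t\le2^{j+1}$. On this event, $\sqrt{\tau_i/N}\,|x-X|\le3$ whenever $2\le\tau_i\le T$.

**Part 4.** Lemma 4.2 gives $\Pi\le(1+o(1))L/2$. By part 1, $\mathbb ED_{\hat t}$ tends to $\mathbb E\min\{Z^2,A^2\}$ for a standard normal $Z$. Proposition 4.1 with large $A$ gives the matching lower bound. The chosen expert's expected reward is $\Pi/N$. $\square$

## 6 The Closing Price

Theorem 5.1 leaves open whether a vanishing fraction of the experts wait until the end and greatly improve the last price. We rule this out by applying Proposition 5.1 to successively shorter windows.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, along every sequence of equilibria,*
$$\frac{\log\big(T(x_T-X)^2\big)}{\log\log T}\to1\quad\text{in probability}.$$
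*The lower bound holds for every estimator based on $H_T$.*

*Proof.* The upper bound follows from (6). For the lower bound, fix $\eta\in(0,1/3)$.

Let $s_0=1$, and write $u_j=\sum_{t=s_j}^Tb_t/t$. While $u_j\ge L^\eta$, let $s_{j+1}-1$ be the smallest median of the typical time for windows starting at $s_j$. Then $u_{j+1}=u_j/2-O(1)$. If $k$ is the first index with $u_k<L^\eta$, then
$$u_k\ge L^\eta/3,\qquad 2^{-k}=\Theta(L^{\eta-1}).$$

**Few experts remain at $s_k$.** Let $M_j=N-\#\{i:\tau_i<s_j\}$ if this is at least $N/L$, and $M_j=0$ otherwise. Put
$$\rho_j=\max\Big\{\frac12,\ \frac{\mathbb E[M_{j+1}\mid H_{s_j-1}]}{M_j}\Big\},$$
with $\rho_j=1/2$ when $M_j=0$. For $j<k$, the period $s_j$ and the event $G=\{\rho_j>1/2\}$ form a window. With $I=[s_j,s_{j+1})$, on $G$ we have
$$M_{j+1}\le M_j-\#\{i:\tau_i\in I\}+\big|\#\{\text{active experts}\}-N\big| .$$
Divide by $M_j$ and apply (2) and (9). This gives $\mathbb E[\mathbf 1_G\rho_j]\le\frac12\Pr[G]+o(1)$. Thus $\mathbb E[\rho_j-\frac12]=o(1)$, uniformly in $j$.

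Since $k=O(\log L)$, with probability $1-o(1)$ we have
$$\prod_{j<k}\rho_j\le2^{-k}\exp\Big(2\sum_{j<k}\big(\rho_j-\tfrac12\big)\Big)\le2^{-k}L^{\eta/3}.$$
The process $M_j/\prod_{l<j}\rho_l$ is a nonnegative supermartingale that starts at $N$. Its value at $k$ is at most $NL^{\eta/3}$ with probability $1-o(1)$. Hence the event
$$G'=\big\{N-\#\{i:\tau_i<s_k\}\le NL^{2\eta-1}\big\}$$
has probability $1-o(1)$.

**The final Fisher information.** Apply Lemma 3.1 with $s=s_k$, $t=T$ and $W=\mathbf 1_{G'}$. We have
$$|S^i_\tau|\,\mathbf 1_{s\le\tau_i\le T}\le|S^i_{s-1}|+e_i\max_{s\le t\le T}|S^i_t-S^i_{s-1}| .$$
The maximum is independent of $(e_i,G')$ and has second moment at most $4T$. Therefore
$$\mathbb E[\mathbf 1_{G'}J(f_T)]=O\Big(\sqrt{sT}+\frac TN\,\mathbb E\Big[\mathbf 1_{G'}\sum_ie_i\Big]\Big)=O(TL^{2\eta-1}).$$
Here we used $\log(T/s)=\Omega(L^\eta)$ and the first estimate in (2), which holds for every $s$.

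By Cauchy–Schwarz, $\sup f\le\frac12\int|f'|\le\frac12\sqrt{J(f)}$. So for any estimator $\hat x$ based on $H_T$, and $a^2=L^{1-3\eta}/T$,
$$\Pr[|X-\hat x|\le a]\le o(1)+a\,\mathbb E\big[\mathbf 1_{G'}\sqrt{J(f_T)}\big]=o(1)+O(L^{-\eta/2}).$$
Since $\eta$ can be arbitrarily small, the theorem follows. $\square$

## 7 Discussion

### 7.1 Conclusions

In this model all equilibria produce asymptotically the same market. At almost all time scales it is Gaussian, and it lies on the frontier of what one message per expert allows. Liquidity decides where on that frontier it lies. Accuracy along the way has a cost at the end: the closing price has the accuracy of a fraction $(\log T)^{-1+o(1)}$ of the pooled signals.

### 7.2 Why waiting helps the public

Suppose each active expert announces his sample mean at a time fixed in advance. The market's precision is then $P_t=1+\sum_{\tau_i\le t}\tau_i/N$, and $\sum_tt^{-2}\,\mathbb EP_t=O(1)$. So the expected efficiency at a typical time is $O(1/\log T)$. Strategic timing improves on this by a factor of order $\log\log T$.

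The reason is that a report's contribution to Fisher information is the square of its score $S^i_\tau/\sqrt N$. To leading order, the LMSR pays for this same square, multiplied by half the market's variance. An expert who waits for a large disagreement is therefore waiting for a moment at which his one message is especially informative.

### 7.3 Future Work

The sharp constant is proved at almost all time scales, and not at every time. At the close we conjecture that the squared error has exact order $\log T/(T\log\log T)$. Theorem 6.1 determines it only up to a factor $(\log T)^{o(1)}$.

We have not shown that exact equilibria exist. Our proof also needs $p<1$, both to keep silence on the equilibrium path and to evaluate deviations. The case $p=1$ remains open, as do unequal qualities, correlated noise and other scoring rules.

## A Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Rescale so that $v=1$ and $c=0$, and assume $J(f)<\infty$. Let $g=\sqrt f$ and $g_0=\sqrt\varphi$, so that $J(f)=4\int g'^2$. The harmonic oscillator $-4\,d^2/dx^2+x^2$ has eigenvalues $2,6,10,\dots$ and ground state $g_0$. Hence every compactly supported Lipschitz function $h$ satisfies
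$$\int(4h'^2+x^2h^2)\ge6\int h^2-4\Big(\int hg_0\Big)^2.$$

We use the standard IMS localization (see Simon, 1983). Let $\alpha(x)$ equal $0$ for $|x|\le A/2$ and $\pi/2$ for $|x|\ge A$, and be linear in $|x|$ in between. Put $g_1=g\cos\alpha$ and $g_2=g\sin\alpha$. Then $g_1'^2+g_2'^2=g'^2+\alpha'^2g^2$, and $|\alpha'|\le\pi/A$. The left side of the lemma is thus at least
$$\int(4g_1'^2+x^2g_1^2)+\frac{A^2}4\int g_2^2-\frac{4\pi^2}{A^2}\ \ge\ 6-4\Big(\int gg_0\Big)^2-\frac{40}{A^2}.$$
We used $A^2/4\ge6$ and $0\le g_1\le g$. Finally, $d_{TV}(f,\varphi)^2\le1-(\int gg_0)^2$. $\square$

*Proof of Lemma 2.3.* Let $\rho=1+1/\log\log(T/s)$. Cover $[s,T]$ by at most $k=1+\log(T/s)/\log\rho$ intervals $[s\rho^j,s\rho^{j+1}]$. The exponential maximal inequality on each interval gives
$$\Pr[Q>x]\le2k\,e^{-x/2\rho}.$$
Take $\lambda=2\rho\log(2k)=(2+o(1))\log\log(T/s)$. Integrating over $x>\lambda$ gives $\mathbb E(Q-\lambda)_+\le2\rho$. $\square$

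## B Proof of Proposition 2.1

Here $n$ and $T$ are fixed. Partition $\mathbb R$ into finitely many cells: intervals of equal length $\gamma$ that tile $[-\Gamma,\Gamma)$, and the complement of that interval. Call a strategy *coarse* if its timing depends on sample means and announcements only through their cells. Announcements themselves remain exact. There are finitely many pure coarse strategies.

Let $\mathbf y\in\mathbb R^{nT}$ list all the sample means. By (1), each of $f_-$ and $f_+$ is proportional to a Gaussian density times a function with values in $[(1-p)^n,1]$. The Gaussian has mean linear in $\mathbf y$ and precision in $[1,1+T/p]$. Hence $r_{i,t}\le C_0(1+|\mathbf y|^2)$, with $C_0$ independent of the strategies and the partition.

The silence factors are linear in the mixed strategies. By dominated convergence, the payoff of each pure coarse strategy is continuous in the profile used by the other experts and the market. Kakutani's theorem gives a mixed coarse profile that is a best response to itself among coarse strategies.

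Now let expert $i$ deviate arbitrarily from this profile. Fix the other experts' activity bits and pure strategies. On each product cell in the cube $[-\Gamma,\Gamma)^{nT}$, their speaking times and all silence factors are fixed for as long as $i$ is silent. Differentiating the Gaussian factors shows that $r_{i,t}$ is Lipschitz in $\mathbf y$ on the cell, with a constant independent of $\gamma$ and of the profile.

Modify his problem by setting rewards to zero outside the cube. On each cell inside it, replace the rewards by their values at the center, and the density of $\mathbf y$ by its average over the cell. If $\Gamma$ is large and then $\gamma$ is small, this changes the payoff of every strategy by at most $\epsilon/2$.

In the modified problem, the positions of the coordinates within their cells are independent uniform variables that affect neither rewards nor the other experts' timing. Every strategy is therefore payoff-equivalent to a mixture of coarse ones. It follows that no deviation gains more than $\epsilon$ in the original game. $\square$
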